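# THE ORDER OF THE LASSERRE HIERARCHY FOR SPARSE INSTRUMENTAL VARIABLES CONFIDENCE SETS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the semidefinite relaxations used to compute identification robust confidence sets in a linear model with $n$ observations, $K$ regressors, $L$ instruments, and a bound $s\le n$ on the number of nonzero coefficients. Suppose that the regressors are Gaussian, their correlation matrix has norm at most $\sqrt K$, and $K\ge\exp(C\ln^2n)$. We prove that, with high probability, every relaxation of order at most $cs/(\sqrt n\ln^4n)$ returns the whole real line for a given linear functional, whatever the instruments and outcomes. A polynomial $K$ suffices at the cost of an arbitrarily small power of $n$ in the order. No complexity assumption is used. Conversely, for sub-Gaussian data with a uniformly positive definite first stage and $s\ln^3(nL)\le cn$, the order $\max(3,Cs^2\ln(nL)/n)$ gives a set of radius $O(\sqrt{s\ln(nL)/n})$. When both results apply, bounded orders stop being informative at $s\approx\sqrt n$, and beyond this point the required order lies between about $s/\sqrt n$ and its square. The lower bound also shows that sums of squares proofs of low order cannot exclude sparse vectors from the kernel of such Gaussian matrices.

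## 1. Introduction

We are interested in the computation of confidence sets for the model

$$y_i=x_i^\top\beta+u_i,\qquad i=1,\dots,n;\tag{1.1}$$
$$\mathbb E[z_iu_i]=0;\tag{1.2}$$
$$|J(\beta)|\le s;\tag{1.3}$$

where $x_i\in\mathbb R^K$ can be endogenous, $z_i\in\mathbb R^L$ are the instruments, and $J(\beta)$ is the support of $\beta$. The integer $s$ is chosen by the researcher and is called a sparsity certificate.

Gautier, Rose, and Tsybakov (2018, Section 3.3) collect the $s$-sparse vectors whose self-normalized sample moments are all small. This SNIV set has the prescribed coverage however weak the instruments are, but it is not convex. They replace it by the relaxations of Lasserre (2001), which give valid outer bounds at every order $d$ and are semidefinite programs of size $K^{O(d)}$. Gautier and Rose (2022) develop the method and apply it to other robust tests. Both articles compute with order two, and the second notes that nothing guarantees convergence at a small order. How large must the order be before the output is informative?

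The question is tied to the certification of design conditions. Juditsky and Nemirovski (2011) show that tractable conditions for sparse recovery based on linear programming stop working when $s$ exceeds $\sqrt n$. Under planted subgraph assumptions, Koiran and Zouzias (2014) and Wang, Berthet, and Plan (2016) prove that restricted isometry is hard to certify. Ding, Kunisky, Wein, and Bandeira (2021) certify it for Gaussian matrices in time roughly $\exp(s^2/n)$ and give a matching lower bound for low-degree polynomial tests. None of these results yields an unconditional bound for the hierarchy.

Unconditional bounds exist for neighbouring problems. Ma and Wigderson (2015) and Potechin and Rajendran (2022) treat the largest sparse eigenvalue, and Ghosh, Jeronimo, Jones, et al. (2020) treat dense Boolean vectors in a random subspace. The last two reach an order equal to a small power of the dimension. We know of no such result for sparse vectors in the kernel of a Gaussian matrix, which is what our problem requires.

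Our main results are as follows. Theorem 3.2 concerns Gaussian regressors which are sufficiently numerous and not too strongly correlated. Up to an order of about $s/\sqrt n$, the relaxation behaves as if the design matrix had an exact $s$-sparse null vector, and the interval for a given linear functional is $\mathbb R$. This holds for all outcomes, all instruments, and all tests defined by polynomial inequalities in the residuals.

Theorem 4.1 concerns sub-Gaussian data with strong instruments and $s$ at most $n$ divided by logarithmic factors. An order of about $s^2/n$ then gives the usual rate of sparse regression. The two theorems have designs in common, for which the exact set shrinks to a point while all relaxations of bounded order are infinite. Unlike in Dufour (1997), weak identification plays no role. We do not close the gap between $s/\sqrt n$ and $s^2/n$.

The main step is Theorem 3.1, a deterministic construction which needs only incoherent columns and a moment matching condition. Its proof uses no norm bounds for random graph matrices. The upper bound adapts an idea of Ding et al. (2021) and d'Orsi, Kothari, Novikov, and Steurer (2020). Proofs are in the appendix.

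## 2. Preliminaries

**2.1. Notations.** We write $[K]=\{1,\dots,K\}$, $\mathbb E_n$ for sample means, $|\cdot|_2$ for the Euclidean norm of a vector or array, and $|\cdot|_{\rm op}$ for the operator norm. The matrix $\mathbf X$ has rows $x_i^\top$, and $\mathbf Y$, $\mathbf Z$ are defined similarly. The relation $\succcurlyeq$ is the order on symmetric operators. Constants $c,C>0$ are universal unless stated otherwise and can change between statements.

**2.2. The SNIV Set and Its Relaxations.** Let $\mathcal C$ be a finite family of polynomials on $\mathbb R^n$, possibly depending on the data. Consider the following constraints on $(b,w)\in\mathbb R^K\times\mathbb R^K$:

$$w_k^2=w_k,\quad (1-w_k)b_k=0\quad\forall k\in[K],\qquad s-\sum_{k}w_k\ge0;\tag{2.1}$$
$$\chi(\mathbf Y-\mathbf Xb)\ge0\qquad\forall\chi\in\mathcal C.\tag{2.2}$$

Denote by $\widehat S$ the set of feasible $b$. The SNIV set with critical value $r$ corresponds to

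$$\chi_l(u)=\frac{r^2}{n}\sum_{i=1}^nz_{li}^2u_i^2-\Big(\frac1n\sum_{i=1}^nz_{li}u_i\Big)^2,\qquad l\in[L].\tag{2.3}$$

It covers $\beta$ with probability at least $1-\alpha$ if, for example, the errors are independent and symmetric given $\mathbf Z$ and $r^2=2\ln(2L/\alpha)/n$. The Anderson–Rubin test also has the form (2.2).

**Definition 2.1.** A pseudo-expectation of order $d$ for a system of polynomial constraints is a linear form $\widetilde{\mathbb E}$ on the polynomials of degree at most $2d$ such that

$$\widetilde{\mathbb E}[1]=1,\qquad\widetilde{\mathbb E}[p^2]\ge0,\qquad\widetilde{\mathbb E}[fp^2]\ge0,\qquad\widetilde{\mathbb E}[hp]=0$$

for every inequality $f\ge0$ of the system, every equality $h=0$, and every polynomial $p$ for which the argument has degree at most $2d$.

The relaxation of order $d$ is the set $\widehat S_d$ of the vectors $\widetilde{\mathbb E}[b]$, where $\widetilde{\mathbb E}$ ranges over the pseudo-expectations for (2.1)–(2.2). We have $\widehat S\subseteq\widehat S_{d+1}\subseteq\widehat S_d$. The interval reported for $\lambda^\top\beta$ is

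$$\widehat I_d(\lambda)=\{\lambda^\top b:\ b\in\widehat S_d\}.$$

## 3. Orders at Which the Relaxations Are Uninformative

**3.1. A Deterministic Construction.** Suppose that one vector $v_j\in\mathbb R^n$ has to be selected in each of $s$ finite sets, called blocks, so that the sum $S=v_1+\dots+v_s$ is zero.

**Assumption 3.1.** Let $n,s\ge2$ and $t\ge1$ be integers, $M\ge1$, and $\sqrt n\le\nu\le n$. The probability measures $\rho_1,\dots,\rho_s$ on $\mathbb R^n$ are finitely supported and:

(i) each $\rho_j$ has the same moments as $\mathcal N(0,I_n)$ up to degree $2t$;

(ii) every atom has mass at least $1/M$;

(iii) every atom satisfies $\big||v|_2^2-n\big|\le\nu$, and $|v^\top v'|\le\nu$ for atoms of different blocks.

A function on the product of the supports is called $k$-local if it is a sum of functions which each depend on at most $k$ blocks.

**Theorem 3.1.** *Let Assumption 3.1 hold and let the integer $d\ge1$ satisfy*

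$$C\,d\,\nu\,t\,\big(t+\ln(Mns)\big)\le s^{1-2/(t+1)}.\tag{3.1}$$

*For every $y$ in a neighbourhood of $0$ in $\mathbb R^n$, there is a linear form $\widetilde{\mathbb E}_y$ on the $2d$-local functions such that $\widetilde{\mathbb E}_y[1]=1$ and:*

*(i) $\widetilde{\mathbb E}_y[f^2]\ge0$ for every $d$-local $f$;*

*(ii) $\widetilde{\mathbb E}_y[(S_i-y_i)f]=0$ for every $i\in[n]$ and every $(2d-1)$-local $f$;*

*(iii) $\widetilde{\mathbb E}_y[\mathbb 1\{v_j=v\}]\ge1/(2M)$ for every $j$ and every atom $v$ of $\rho_j$.*

The argument has three parts. First, a truncated expansion of the law of $(v_1,\dots,v_s)$ given $S=0$ satisfies (ii) up to a very small error. This is a form of the pseudo-calibration of Barak, Hopkins, Kelner, et al. (2019).

Second, modulo $S$, every function is equal to one which is invariant under a finite-dimensional substitute for the common translation of the blocks. This normal form is similar to the harmonic representation of functions on a slice of the cube (see Filmus and Mossel (2019)).

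Third, on normal forms we can translate by the integration variable of the expansion. This cancels the first $t$ orders of the interaction of every block on which the function does not depend. The remainder is shown to be positive by an operator version of the induction of Dobrushin (1996). Bakshi, Liu, Moitra, and Tang (2024) use a related site by site argument for quantum Gibbs states.

**3.2. Gaussian Regressors.**

**Assumption 3.2.** The vectors $x_i$ are i.i.d., centered, and Gaussian, their coordinates have positive variances, and their correlation matrix $\Gamma$ satisfies $|\Gamma|_{\rm op}\le\sqrt K$.

**Theorem 3.2.** *Let Assumption 3.2 hold and let $d,t\ge1$ be integers such that*

$$2\le s\le n,\qquad K\ge n^{90t},\qquad C\,d\,t^{5/2}\sqrt n\,\ln^{3/2}n\le s^{1-2/(t+1)}.\tag{3.2}$$

*For every $\lambda\ne0$ there is an event, determined by $\mathbf X$ and of probability at least $1-2/n$, on which*

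$$\widehat I_d(\lambda)=\mathbb R$$

*for every $\mathbf Y$ and every family $\mathcal C$ whose members are simultaneously nonnegative at some point of $\mathbb R^n$.*

*In particular, taking $t=\lceil\ln n\rceil$, this holds when $s\le n$, $K\ge\exp(180\ln^2n)$, and*

$$1\le d\le\frac{c\,s}{\sqrt n\,\ln^4n}.$$

The family (2.3) always has such a point. No assumption is made on $\mathbf Z$, so the result includes exogenous regressors. Neither adding instruments nor lowering the critical value can help.

**Corollary 3.1.** *Under the conditions of Theorem 3.2, with probability at least $1-2/n$, the system formed by (2.1) and $\mathbf Xb=0$ has a pseudo-expectation of order $d$ with $\widetilde{\mathbb E}[|b|_2^2]>0$.*

Hence no sums of squares proof of order $d$ derives $|\mathbf Xb|_2^2\ge\kappa|b|_2^2$ from (2.1), for any $\kappa>0$. The same holds for $\mathbf Z^\top\mathbf X$ in place of $\mathbf X$. Yet, when $\Gamma$ is invertible, every $n$ columns of $\mathbf X$ are almost surely linearly independent.

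**Remark 3.1.** In the proof, each inequality of (2.1)–(2.2) reduces to a nonnegative constant. Theorem 3.2 therefore remains true if products of constraints are added. Our pseudo-expectations also satisfy the inequalities in $1-w$ by which Gautier, Rose, and Tsybakov (2018) encode sparsity. If one adds a constraint $|b|_2^2\le\overline B$, as in Gautier and Rose (2022), the end points of the interval diverge as $\overline B\to\infty$.

## 4. Orders at Which the Relaxations Attain the Usual Rate

Let $\ell=\ln(nL)$ and let $\|\cdot\|_{\psi_2}$ be the sub-Gaussian norm.

**Assumption 4.1.** The data are i.i.d. and satisfy (1.1)–(1.3), $L\ge K$, and, for some $\Lambda\ge1$ and $\sigma>0$:

(i) $\|u_i\|_{\psi_2}\le\sigma$, and $\|a^\top x_i\|_{\psi_2}\le\Lambda$ and $\|a'^\top z_i\|_{\psi_2}\le\Lambda$ for all unit vectors $a,a'$;

(ii) the matrix $\Psi$ formed by the first $K$ rows of $\mathbb E[z_ix_i^\top]$ satisfies $\Delta^\top\Psi\Delta\ge|\Delta|_2^2/\Lambda$ for all $\Delta$;

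(iii) the family $\mathcal C$ is (2.3), with $r^2\le\Lambda\ell/n$.

All regressors can be endogenous.

**Theorem 4.1.** *Under Assumption 4.1 there is $C$, depending only on $\Lambda$, such that if $n\ge Cs\ell^3$ then, with probability at least $1-1/n$,*

$$\widehat S\subseteq\widehat S_d\subseteq\Big\{b:\ |b-\beta|_2\le C\sigma\sqrt{s\ell/n}\Big\}\qquad\text{for all }d\ge\max\big(3,\,Cs^2\ell/n\big).$$

Let $d^*$ be the smallest order at which the interval for $\beta_1$ is bounded with probability greater than $1/2$.

**Corollary 4.1.** *Let Assumptions 3.2 and 4.1 hold with fixed $\Lambda$ and $\sigma$. Let $\ln L\le\ln^3n$ and $s=\lfloor n^\gamma\rfloor$ with $\gamma\in(0,1)$. Then the diameter of $\widehat S$ tends to zero in probability. Moreover:*

*(i) if $\gamma<1/2$, then $d^*\le3$ for $n$ large enough;*

*(ii) if $\gamma>1/2$ and $\delta>0$, there is $a$ such that, for $K\ge n^a$ and $n$ large enough,*

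$$n^{\gamma-1/2-\delta}\le d^*\le n^{2\gamma-1+\delta}.$$

This follows from the two theorems by taking $2/(t+1)<\delta$ and $a=90t$. In case (ii), the moment matrix of every informative relaxation has size at least $\exp(n^{c'})$ for some $c'>0$.

The low-degree bound of Ding et al. (2021) suggests that $s^2/n$ is the correct order, but we do not prove this. Our lower bound also does not cover non-Gaussian regressors or $K$ comparable to $n$.

## Appendix

Sections A.1–A.5 prove Theorem 3.1. There, $\mathbb E$, $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ refer to $\mathcal H=L^2(\rho_1\otimes\dots\otimes\rho_s)$. For a tuple of functions, $\|q\|^2=\sum_i\|q_i\|^2$. Set

$$G=dt,\quad R=16s^{1/(t+1)},\quad\eta=\frac{13\nu t}{s},\quad D=\lceil C_1G\ln(Mns)\rceil,\quad\tau=2G+\frac{2D+1}{t+1},$$

where the universal constant $C_1\ge2$ is fixed in Section A.5. Taking $C$ large enough in (3.1) ensures that

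$$\tau\eta R^2\le1/100.\tag{A.1}$$

In particular, $\tau R^2\le s/2$ and $4G<s$.

Let $Q_j$ be the identity minus the expectation over $v_j$, and let $Q_U=\prod_{j\in U}Q_j$. Let $\mathcal H_I$ be the range of $Q_I\prod_{j\notin I}(1-Q_j)$. These spaces are orthogonal, and $f_I$ denotes the component of $f$ in $\mathcal H_I$.

### A.1. Normal Forms

By Assumption 3.1 (i), the polynomials of degree at most $t$ form a subspace $\mathcal P_j$ of $L^2(\rho_j)$ which is isometric to its Gaussian counterpart. For $k<t$, *level* $k$ of block $j$ is the span of the Hermite polynomials of degree $k$. Level $t$ is the orthogonal complement of the lower levels in $L^2(\rho_j)$.

The *grade* of a tensor product is the sum of the levels of its factors. Let $\mathcal V_k$ be the span of the functions of grade at most $k$, with $\mathcal V_{-1}=\{0\}$. Then $\mathcal V_k\mathcal V_l\subseteq\mathcal V_{k+l}$, and $k$-local functions belong to $\mathcal V_{kt}$.

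Let $B_{ji}$ act on block $j$ by projecting onto $\mathcal P_j$ and then differentiating in coordinate $i$. These operators commute and lower the level by one. The adjoint $B_{ji}^*$ equals $v_{ji}-\partial_i$ on levels below $t$ and vanishes on level $t$. Also,

$$\sum_iB_{ji}^*B_{ji}\preccurlyeq t.\tag{A.2}$$

Put $B_i=\sum_jB_{ji}$. Then $B_i^*$ raises the grade by one, and multiplication by $S_i-y_i$ differs from $B_i^*$ by an operator which does not raise the grade. Define

$$\mathcal N_k=\{g\in\mathcal V_k:\ B_ig=0\ \forall i\},\qquad\mathcal I_k(y)=\{(S-y)^\top q:\ q\in\mathcal V_{k-1}^n\}.$$

**Lemma A.1.** *For $k\le2G$ and $y\in\mathbb R^n$, we have $\mathcal V_k=\mathcal N_k\oplus\mathcal I_k(y)$. Every $F\in\mathcal I_{2G}(0)$ can be written $F=S^\top q$ with $q\in\mathcal V_{2G-1}^n$ and $\|q\|\le(3s\sqrt n)^{2G}\|F\|$.*

**Proof.** In each grade, the orthogonal complement of the common kernel of the $B_i$ consists of the functions $\sum_iB_i^*q_i$. Subtracting $(S-y)^\top q$ removes this component and only changes lower grades. By induction, $\mathcal V_k=\mathcal N_k+\mathcal I_k(y)$.

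Call a tuple $\omega$ of pure grade $l<2G$ *closed* if $B_i\omega_{i'}=B_{i'}\omega_i$ for all $i,i'$. For a closed tuple,

$$\Big\|\sum_iB_i^*\omega_i\Big\|^2=\sum_{i,i'}\|B_{i'}\omega_i\|^2+\sum_j\sum_{i,i'}\big\langle\omega_i,[B_{ji},B_{ji'}^*]\omega_{i'}\big\rangle.$$

The commutator equals $\mathbb 1\{i=i'\}$ on levels below $t$ and $-B_{ji'}^*B_{ji}$ on level $t$. Let $\Pi_j$ be the projection onto level $t$ of block $j$. By the Cauchy–Schwarz inequality and (A.2), block $j$ contributes at least $\|\omega\|^2-(1+t)\|\Pi_j\omega\|^2$. In grade $l$ we have $\sum_j\Pi_j\preccurlyeq l/t$. Thus

$$\Big\|\sum_iB_i^*\omega_i\Big\|^2\ge(s-2l)\|\omega\|^2\ge\|\omega\|^2.\tag{A.3}$$

Now let $F=(S-y)^\top q$, where $q$ has top grade $l$. The orthogonal complement of the closed tuples of grade $l$ consists of the tuples $(\sum_{i'}B_{i'}^*\psi_{ii'})_i$ with $\psi$ antisymmetric of grade $l-1$. Subtracting $(\sum_{i'}(S_{i'}-y_{i'})\psi_{ii'})_i$ from $q$ does not change $F$. We can therefore make the top component of $q$ closed and then, descending in the grade, all its components $\omega^{(l)},\dots,\omega^{(0)}$.

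If $F\neq0$, take the largest $l$ with $\omega^{(l)}\ne0$. The component of $F$ of grade $l+1$ is $\sum_iB_i^*\omega_i^{(l)}$. It is nonzero by (A.3) and orthogonal to the kernel. Since the kernel is graded, $F\notin\mathcal N_k$, and the sum is direct.

For $y=0$, (A.3) gives $\|\omega^{(l)}\|\le\|F\|$. Since $|S|_2\le s\sqrt{2n}$, we get $\|F-S^\top\omega^{(l)}\|\le(1+s\sqrt{2n})\|F\|$. Iterating over at most $2G$ grades proves the bound. ∎

### A.2. A Gaussian Expansion

For a real polynomial $P$ on $\mathbb R^n$, let $\mathsf W[P]$ be the mean of $P(\sqrt{-1}\,e/\sqrt s)$, where $e\sim\mathcal N(0,I_n)$. This is a real number, it vanishes for odd $P$, and integration by parts gives

$$\mathsf W[\partial_iP]=-s\,\mathsf W[\xi_iP].\tag{A.4}$$

Let $\zeta_1,\dots,\zeta_s$ be formal variables and $\varphi=\sum_j\zeta_j^2/s$. For vectors $h_1,\dots,h_s$ of commuting indeterminates, Gaussian integration gives the identity of power series

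$$\Phi(\zeta):=\mathsf W\Big[\prod_je^{\zeta_j\xi^\top h_j-\zeta_j^2\xi^\top\xi/2}\Big]=(1-\varphi)^{-n/2}\exp\Big(-\frac{\sum_{j,k}\zeta_j\zeta_kh_j^\top h_k}{2s(1-\varphi)}\Big).\tag{A.5}$$

With $E_{jk}=h_j^\top h_k-n\mathbb 1\{j=k\}$, this reads

$$\ln\Phi=-\frac1{2s}\sum_{j,k}\zeta_j\zeta_kE_{jk}\sum_{p\ge1}\varphi^{p-1}-\frac n2\sum_{p\ge2}\Big(1-\frac1p\Big)\varphi^p.$$

A *word* is a sequence $\mathsf w=(j,k,l_1,\dots,l_{p-1})\in[s]^{p+1}$ with $p=p(\mathsf w)\ge1$. Its monomial is $\zeta^{\mathsf w}=\zeta_j\zeta_k\zeta_{l_1}^2\cdots\zeta_{l_{p-1}}^2$. Because $n\le\nu^2$, we can write

$$\ln\Phi=\sum_{\mathsf w}(\alpha_{\mathsf w}E_{jk}+\alpha'_{\mathsf w})\zeta^{\mathsf w},\qquad13\nu t|\alpha_{\mathsf w}|+|\alpha'_{\mathsf w}|\le\eta^{p(\mathsf w)}.\tag{A.6}$$

Define $\overline\Phi(\zeta)=\exp(\sum_{\mathsf w}\eta^{p(\mathsf w)}\zeta^{\mathsf w})$. Both $\Phi$ and $\overline\Phi$ expand as sums over multisets of words. A nonempty multiset is *connected* if it cannot be split into two nonempty parts with no letter in common. For $\mu\in\mathbb N^s$, let $o_\mu\ge0$ be the contribution of the connected multisets to the coefficient of $\zeta^\mu$ in $\overline\Phi$. We write $|\mu|=\sum_j\mu_j$ and $J(\mu)$ for the support. Note that $o_\mu=0$ if $|\mu|<2$.

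**Lemma A.2.** *For $T\subseteq[s]$ with $|T|\le\tau$, we have $\overline\Phi(R\mathbb 1_T)\le e^{|T|/2}$. Moreover, for $j\in T$ and $k\ge2$,*

$$\sum_{\mu:\ j\in J(\mu)\subseteq T,\ |\mu|=k}o_\mu\le R^{-k}.$$

**Proof.** Give each word the weight $(\eta R^2)^{p}$. By (A.1), the words with letters in $T$ which contain $j$ satisfy

$$\sum_{\mathsf w\ni j}(\eta R^2)^{p}e^{p+1}\le e\sum_{p\ge1}(p+1)(e\tau\eta R^2)^p\le\frac12.$$

Summing over $j$ proves the first claim.

Let $F_j(T)=\sum_{\mu:\,j\in J(\mu)\subseteq T}o_\mu R^{|\mu|}$. We show $F_j(T)\le1$ by induction on $|T|$. Remove from a connected multiset the words which contain $j$. Each remaining component contains a letter of a removed word, and different components contain different letters. Hence

$$1+F_j(T)\le\exp\Big(\sum_{\mathsf w\ni j}(\eta R^2)^{p}\prod_{l\in\mathsf w,\,l\ne j}\big(1+F_l(T\setminus\{j\})\big)\Big)\le e^{1/2}.\qquad∎$$

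Block $j$ is called *light* in $\mu$ if $1\le\mu_j\le t$, and *heavy* if $\mu_j>t$. When $|\mu|=k$, there are at most $k/(t+1)$ heavy blocks. So there are at most $s^{k/(t+1)}=(R/16)^k$ possible nonempty sets of heavy blocks.

### A.3. An Approximate Solution

For $F\in\mathcal H$, let $P_{F,k}$ be the homogeneous part of degree $k$ of

$$P_F(\xi)=\mathbb E\big[F\,e^{\xi^\top S-s\xi^\top\xi/2}\big],\qquad\text{and set}\qquad\mathcal L(F)=\sum_{k=0}^{2D}\mathsf W[P_{F,k}].$$

**Lemma A.3.** *If $q$ depends only on the blocks in $I$ and $|I|\le2G$, then*

$$|\mathcal L(q)-\mathbb E[q]|\le\frac{e^{|I|}}{28}\,\mathbb E|q|,\qquad|\mathcal L(S_iq)|\le6s\sqrt n\,e^{|I|}8^{-2D}\,\mathbb E|q|.$$

**Proof.** Take $h_j=v_j$ in (A.5). Then $\mathsf W[P_{q,k}]$ is the sum over $|\mu|=k$ of the coefficients of $\zeta^\mu$ in $\mathbb E[q\Phi]$. If a block outside $I$ is light in $\mu$, the coefficient is zero, because Hermite polynomials of degree between $1$ and $t$ have mean zero. So only the $\mu$ supported in $I\cup H$ matter, where $H$ is the set of heavy blocks. For $k\le2D+1$ we have $|I\cup H|\le\tau$.

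Since $|E_{jk}|\le\nu$, (A.6) shows that the coefficients of $\Phi$ are bounded pointwise by those of $\overline\Phi$. Applying Lemma A.2 for each $H$, including the empty set, gives

$$|\mathsf W[P_{q,k}]|\le2(R/16)^kR^{-k}e^{|I|/2+k/4}\,\mathbb E|q|\le2e^{|I|}8^{-k}\,\mathbb E|q|.$$

Summing over $k\ge2$ gives the first bound.

Next, $P_{S_iq}=(\partial_i+s\xi_i)P_q$. By (A.4), the sum defining $\mathcal L(S_iq)$ telescopes, and

$$\mathcal L(S_iq)=-s\,\mathsf W[\xi_iP_{q,2D+1}].$$

Inserting $-s\xi_i$ under $\mathsf W$ in (A.5) multiplies $\Phi$ by $\sum_j\zeta_jv_{ji}/(1-\varphi)$. After replacing its coefficients by their absolute values, this factor is at most $2\tau R\sqrt{2n}\le3s\sqrt n$ at $\zeta=R\mathbb 1_{I\cup H}$. The preceding computation with $k=2D+1$ gives the second bound. ∎

### A.4. Positivity on Normal Forms

**Lemma A.4.** *For all $g\in\mathcal N_G$, we have $\mathcal L(g^2)\ge2^{-G-2}\|g\|^2$.*

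**Proof.** *Step 1: translation.* Define an operator on block $j$ by

$$N_j(\xi)=e^{-\sum_i\xi_iB_{ji}^*}\;e^{\xi^\top v_j-\xi^\top\xi/2}\;e^{-\sum_i\xi_iB_{ji}},$$

where the middle factor acts by multiplication. Since $B_ig=0$, we have $e^{-\sum_i\xi_iB_i}g=g$. Therefore

$$P_{g^2}(\xi)=\Big\langle g,\prod_jN_j(\xi)\,g\Big\rangle.$$

The homogeneous parts $N_{j,k}$ are symmetric operators and $N_{j,0}$ is the identity. The function $e^{\sum_i\xi_iB_{ji}^*}1$ agrees with the Hermite generating function up to degree $t$ in $\xi$. Hence $N_{j,k}1=0$ for $1\le k\le t$, that is,

$$N_{j,k}=Q_jN_{j,k}Q_j,\qquad1\le k\le t.\tag{A.7}$$

With $\Omega_\mu=\mathsf W[\prod_jN_{j,\mu_j}]$, we have $\mathcal L(g^2)=\sum_{|\mu|\le2D}\langle g,\Omega_\mu g\rangle$.

*Step 2: connected parts.* Put $h_j=v_j-a_j-a_j'$ in (A.5), where $a_j,a_j'$ are vectors of indeterminates. Turn each monomial in $(a',v,a)$ into an operator by writing $B_{ji}^*$ for $a'_{ji}$ on the left, the multiplications in the middle, and $B_{ji}$ for $a_{ji}$ on the right. The coefficient of $\zeta^\mu$ in $\Phi$ then becomes $\Omega_\mu$. Let $O_\mu$ be the contribution of the connected multisets. Operators on different blocks commute, so

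$$\Omega_\mu=\sum_{\text{partitions of }J(\mu)}\ \prod_{\text{parts }T}O_{\mu\mathbb 1_T}.$$

By induction on $|J(\mu)|$ and (A.7), $O_\mu$ is symmetric, acts only on the blocks in $J(\mu)$, and satisfies

$$O_\mu=Q_jO_\mu Q_j\quad\text{whenever }j\text{ is light in }\mu.\tag{A.8}$$

We claim that $|O_\mu|_{\rm op}\le o_\mu$. Each $E_{jk}$ is a sum of nine terms: the scalar $v_j^\top v_k-n\mathbb 1\{j=k\}$ and eight inner products involving $a$ or $a'$. Consider a product of $m$ such terms, with $p$ occurrences of $a$ and $p'$ of $a'$, so that $p+p'\le2m$. Its bilinear form at $(f',f)$ is the expectation of a contraction of two arrays. They are obtained by applying $p$ operators $B_{ji}$ to $f$ and $p'$ to $f'$. By (A.2), their norms are at most $t^{p/2}\|f\|$ and $t^{p'/2}\|f'\|$.

At each point, a scalar term is at most $\nu$ in absolute value. Contracting an index with some $v_j$ multiplies the Euclidean norm of an array by at most $\sqrt{2n}$. Contracting two indices of the same array multiplies it by at most $\sqrt n$. The indices shared by the two arrays are handled by the Cauchy–Schwarz inequality. The product thus has norm at most $(\sqrt2\nu t)^m$. Since $9\sqrt2<13$, the claim follows from (A.6).

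A *family* $\mathfrak m$ is a set of nonzero multi-indices with disjoint supports, each of degree at most $2D$. Let $O_{\mathfrak m}$ and $o_{\mathfrak m}$ be the products over its members, $|\mathfrak m|$ the total degree, $J(\mathfrak m)$ the union of the supports, and $U(\mathfrak m)$ the set of light blocks. We have shown that

$$\mathcal L(g^2)=\sum_{|\mathfrak m|\le2D}\langle g,O_{\mathfrak m}g\rangle.\tag{A.9}$$

Call $\mu$ heavy if it has a heavy block, and light otherwise. For $|I|\le G$ and $j\in I$, Lemma A.2 gives

$$\sum_{\mu:\ j\in J(\mu)\subseteq I}2^{|\mu|}o_\mu\le\frac1{56},\qquad\sum_{\substack{\mu\text{ heavy},\ |\mu|\le2D\\U(\mu)\subseteq I}}2^{|\mu|}o_\mu\le\frac1{56}.\tag{A.10}$$

For the second sum, which is also valid for $I=\emptyset$, fix the degree $k$ and the heavy set $H$. Apply the lemma with $T=I\cup H$ and a block of $H$, then use $\sum_{k\ge2}2^k(R/16)^kR^{-k}=1/56$. Note that $g_I=0$ when $|I|>G$.

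*Step 3: light families.* Let $A_T$ be the sum of $O_{\mathfrak m}$ over the families of light multi-indices supported in $T$, the empty family contributing the identity. By (A.8), $A_T$ preserves each $\mathcal H_I$ and acts there as $A_{T\cap I}$. We claim that, for $|I|\le G$ and $j\in T$,

$$A_T\succcurlyeq\tfrac12A_{T\setminus\{j\}}\succcurlyeq0\quad\text{on }\mathcal H_I.\tag{A.11}$$

We may assume $T\subseteq I$, and we argue by induction on $|T|$. We have

$$A_T=A_{T\setminus\{j\}}+\sum_{\mu}O_\mu A_{T\setminus J(\mu)},$$

where the sum is over the light $\mu$ of degree at most $2D$ with $j\in J(\mu)\subseteq T$. The two factors of each term commute, and the second is nonnegative by the induction hypothesis. Hence

$$O_\mu A_{T\setminus J(\mu)}\succcurlyeq-o_\mu A_{T\setminus J(\mu)}\succcurlyeq-2^{|\mu|}o_\mu A_{T\setminus\{j\}}.$$

Now (A.10) gives (A.11). Writing $A=A_{[s]}$, we obtain $A\succcurlyeq2^{-G}$ and $A_{[s]\setminus T}\preccurlyeq2^{|T|}A$ on every $\mathcal H_I$ with $|I|\le G$.

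*Step 4: all families.* Grouping the families by their heavy members gives

$$\sum_{\text{all }\mathfrak m}O_{\mathfrak m}=A+{\sum_{\mathfrak m}}'\,O_{\mathfrak m}A_{[s]\setminus J(\mathfrak m)},$$

where $\sum'$ is over the nonempty families of heavy multi-indices. Consider the sum of the spaces $\mathcal H_I$ with $|I\setminus J(\mathfrak m)|\le G$. It contains $g$ and is preserved by $O_{\mathfrak m}$. On it, $A_{[s]\setminus J(\mathfrak m)}$ is nonnegative by (A.11), since it acts only outside $J(\mathfrak m)$. The two operators commute. By (A.8),

$$\big|\langle g,O_{\mathfrak m}A_{[s]\setminus J(\mathfrak m)}g\rangle\big|\le o_{\mathfrak m}\big\langle Q_{U(\mathfrak m)}g,A_{[s]\setminus J(\mathfrak m)}Q_{U(\mathfrak m)}g\big\rangle\le2^{|\mathfrak m|}o_{\mathfrak m}\sum_{I\supseteq U(\mathfrak m)}\langle g_I,Ag_I\rangle.$$

By (A.10), these bounds add up to at most $(e^{1/56}-1)\langle g,Ag\rangle$. Therefore

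$$\sum_{\text{all }\mathfrak m}\langle g,O_{\mathfrak m}g\rangle\ge\tfrac12\langle g,Ag\rangle\ge2^{-G-1}\|g\|^2.$$

*Step 5: truncation.* By (A.8) and (A.10), the families omitted in (A.9) contribute at most

$$2^{-2D}\sum_I\|g_I\|^2\sum_{\mathfrak m:\ U(\mathfrak m)\subseteq I}2^{|\mathfrak m|}o_{\mathfrak m}\le2^{-2D}e^{(G+1)/56}\|g\|^2\le2^{G-2D}\|g\|^2$$

in absolute value. Since $D\ge G+1$, the lemma follows. ∎

### A.5. Proof of Theorem 3.1

Let $\Pi(y)$ be the orthogonal projection of $\mathcal V_{2G}$ onto $\mathcal I_{2G}(y)$, and set $\mathcal L_y(F)=\mathcal L(F-\Pi(y)F)$. This form vanishes on $\mathcal I_{2G}(y)$.

By Lemma A.1, $\Pi(0)F=S^\top q$ with $\|q\|\le(3s\sqrt n)^{2G}\|F\|$. Each $q_i$ has at most $(s+1)^{2G}$ nonzero components $(q_i)_I$, all with $|I|\le2G$. Applying Lemma A.3 to each of them gives

$$|\mathcal L_0(F)-\mathcal L(F)|\le(ns)^{C_2G}8^{-2D}\|F\|,\tag{A.12}$$

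where $C_2$ does not depend on $C_1$.

For $g\in\mathcal V_G$, Assumption 3.1 (ii) gives $\max|g_I|\le M^{G/2}\|g_I\|$, so $\|g^2\|\le(M(s+1))^{G/2}\|g\|^2$. We now fix $C_1$ large enough. By (A.12) and Lemmas A.3 and A.4,

$$\mathcal L_0(g^2)\ge2^{-G-3}\|g\|^2\quad\forall g\in\mathcal N_G,\qquad0.8\le\mathcal L_0(1)\le1.2,\qquad\mathcal L_0(\mathbb 1\{v_j=v\})\ge\frac{0.8}{M}.$$

The map $q\mapsto(S-y)^\top q$ is continuous in $y$ and has constant rank by Lemma A.1. Hence $\Pi(y)$ is continuous in $y$. For $y$ near $0$, the form $\widetilde{\mathbb E}_y=\mathcal L_y/\mathcal L_y(1)$ therefore satisfies (ii) and (iii), and is nonnegative on the squares of elements of $\mathcal N_G$.

Finally, a $d$-local $f$ can be written $f=g+(S-y)^\top q$ with $g\in\mathcal N_G$ and $q\in\mathcal V_{G-1}^n$. Then

$$f^2-g^2=(S-y)^\top q\,(f+g)\in\mathcal I_{2G}(y).$$

So $\widetilde{\mathbb E}_y[f^2]=\widetilde{\mathbb E}_y[g^2]\ge0$, which is (i). ∎

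### A.6. Proof of Theorem 3.2 and Corollary 3.1

With $C$ large, (3.2) implies that $n$ is large and that $t\ln n\le\sqrt n/C$. Let $m=n^{20t}$.

*Step 1: nearly independent columns.* Take $k_0$ with $\lambda_{k_0}\ne0$. Let $T$ consist of $k_0$ and $sm-1$ other indices drawn uniformly without replacement. For every $k$, $\sum_l\Gamma_{kl}^2\le|\Gamma|_{\rm op}$. The principal submatrix $\Gamma_T$ thus satisfies, on average over $T$,

$$|\Gamma_T-I|_2^2\le2(sm)^2/\sqrt K\le2n^{-3}.$$

Fix a set $T$ with this property. For $k\in T$, let $\epsilon_k=\pm\mathrm{Var}(x_{ki})^{-1/2}$, with the sign chosen so that $\epsilon_k\lambda_k\ge0$. The Kullback–Leibler divergence from the law of the columns $(\epsilon_k\mathbf X_k)_{k\in T}$ to that of independent $\mathcal N(0,I_n)$ vectors is at most $n|\Gamma_T-I|_2^2/2\le n^{-2}$. By Pinsker's inequality, we can treat these columns as independent standard Gaussian vectors at a cost $1/n$ in probability. Split them into $s$ blocks of size $m$.

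*Step 2: Assumption 3.1.* Bernstein's inequality and a union bound give (iii) with $\nu=C'\sqrt{nt\ln n}\le n$, outside an event of probability $n^{-2}$.

For (i) and (ii), let $\phi(v)\in\mathbb R^N$ list the orthonormal Hermite polynomials of degrees $1$ to $2t$, so that $N\le(n+1)^{2t}$. Gaussian hypercontractivity states that $\mathbb E[p^4]\le9^{\deg p}\,\mathbb E[p^2]^2$ for every polynomial $p$. It gives $\mathbb E|\phi|_2^4\le81^tN^2$.

Let $\phi_1,\dots,\phi_m$ be the values of $\phi$ in one block, $\overline\phi$ their mean, and $V=m^{-1}\sum_k\phi_k\phi_k^\top$. By Markov's inequality, with probability at least $1-3n^{-3}$,

$$|\overline\phi|_2^2\le\frac{Nn^3}{m},\qquad|V-I|_2^2\le\frac{81^tN^2n^3}{m}\le\frac14,\qquad\max_k|\phi_k|_2^4\le81^tN^2n^3m.$$

On this event,

$$|\phi_k^\top V^{-1}\overline\phi|\le2\cdot3^tNn^{9/4}m^{-1/4}\le1/2.$$

Give column $k$ a mass proportional to $1-\phi_k^\top V^{-1}\overline\phi$. The resulting probability measure integrates $\phi$ to zero, and its masses are at least $1/(3m)$.

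Hence Assumption 3.1 holds with $M=3m$ and with probability at least $1-2/n$. For these values, (3.2) implies (3.1).

*Step 3: the pseudo-expectation.* If column $k$ is in block $j$, let $\pi_k=\mathbb 1\{v_j=\epsilon_k\mathbf X_k\}$. For $k\notin T$, let $\pi_k=\epsilon_k=0$. For $\theta\neq0$, substitute

$$w_k=\pi_k,\qquad b_k=\theta\epsilon_k\pi_k.$$

A polynomial of degree $l$ in $(b,w)$ becomes an $l$-local function. The equalities in (2.1) hold identically, $\sum_kw_k=s$, and $\mathbf Xb=\theta S$.

Let $u^0$ satisfy $\chi(u^0)\ge0$ for all $\chi\in\mathcal C$, and set $y=(\mathbf Y-u^0)/\theta$. For $|\theta|$ large, Theorem 3.1 provides $\widetilde{\mathbb E}_y$. We have $\mathbf Y-\mathbf Xb=u^0-\theta(S-y)$. The matrix $\mathbf X$ has rank $n$ by Assumption 3.1 (i), so $\chi(\mathbf Y-\mathbf Xb)$ has the same degree as $\chi$. Expanding $\chi$ around $u^0$ and using (i) and (ii) of Theorem 3.1 gives

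$$\widetilde{\mathbb E}_y[\chi(\mathbf Y-\mathbf Xb)\,p^2]=\chi(u^0)\,\widetilde{\mathbb E}_y[p^2]\ge0$$

whenever the degree is at most $2d$. We have thus obtained a pseudo-expectation for (2.1)–(2.2). By (iii),

$$\theta^{-1}\widetilde{\mathbb E}_y[\lambda^\top b]\ge\frac{\lambda_{k_0}\epsilon_{k_0}}{2M}>0.$$

Letting $\theta\to\pm\infty$ shows that the convex set $\widehat I_d(\lambda)$ is $\mathbb R$. Taking instead $y=0$ and $\theta=1$ proves Corollary 3.1.

For Remark 3.1, note that if $\overline B\ge\theta^2\sum_k\epsilon_k^2$, then $\overline B-|b|_2^2$ is a nonnegative constant plus $\sum_k\theta^2\epsilon_k^2(1-\pi_k)^2$. ∎

### A.7. Proof of Theorem 4.1

Let $\Delta=b-\beta$. Set $\overline w_k=1$ for $k\in J(\beta)$ and $\overline w_k=w_k$ otherwise. Modulo the equalities in (2.1), $\overline w_k^2=\overline w_k$ and $\overline w_k\Delta_k=\Delta_k$. The polynomial

$$\Theta=2s-\sum_k\overline w_k=\Big(s-\sum_kw_k\Big)+\big(s-|J(\beta)|\big)+\sum_{k\in J(\beta)}w_k$$

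satisfies $\widetilde{\mathbb E}[\Theta p^2]\ge0$ when $\deg p\le d-1$.

**Lemma A.5.** *Let $m\ge2$ and $d\ge m+1$. Let $N$ be a symmetric matrix whose principal submatrices of size at most $m$ have norm at most $\delta$. Every pseudo-expectation of order $d$ for (2.1) satisfies*

$$\big|\widetilde{\mathbb E}[\Delta^\top N\Delta]\big|\le\delta\,(3+8s/m)\,\widetilde{\mathbb E}[|\Delta|_2^2].$$

**Proof.** The diagonal of $N$ contributes at most $\delta\,\widetilde{\mathbb E}[|\Delta|_2^2]$. Let $N^0$ be the off-diagonal part. For $|T|\le m$, the form $2\delta|\Delta_T|_2^2\pm\Delta_T^\top N^0\Delta_T$ is a sum of squares. The polynomial $\binom{\Theta+m}{m-|T|}$ has nonnegative coefficients in $\Theta$, and each power of $\Theta$ is a square or $\Theta$ times a square. With $\overline w_T=\prod_{k\in T}\overline w_k$, it follows that

$$\sum_{|T|\le m}\widetilde{\mathbb E}\Big[\overline w_T^2\binom{\Theta+m}{m-|T|}\big(2\delta|\Delta_T|_2^2\pm\Delta_T^\top N^0\Delta_T\big)\Big]\ge0,$$

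all degrees being at most $2m+2$. Modulo the Boolean equalities, Vandermonde's identity gives, for $|T_0|=e\in\{1,2\}$,

$$\sum_{T\supseteq T_0,\ |T|\le m}\overline w_T\binom{\Theta+m}{m-|T|}=\overline w_{T_0}\binom{2s+m-e}{m-e}.$$

The ratio of these binomial coefficients for $e=1$ and $e=2$ is $(2s+m-1)/(m-1)\le1+4s/m$. Hence $|\widetilde{\mathbb E}[\Delta^\top N^0\Delta]|\le2\delta(1+4s/m)\,\widetilde{\mathbb E}[|\Delta|_2^2]$. ∎

From now on, constants depend only on $\Lambda$. Take $m=\max(2,\lceil C_3s^2\ell/n\rceil)$, with $C_3$ large and the constant $C$ of the theorem larger still. Then $d\ge m+1$ and $m\le s+2$, so $m\ell/n$ is small.

Let $\Sigma=\mathbb E[x_ix_i^\top]$, and let $\widehat\Sigma,\widehat\Psi$ be the sample versions of $\Sigma,\Psi$. For $k\in[K]$, put

$$\widehat g_k(b)=\mathbb E_n[z_k(y-x^\top b)],\qquad\widehat Q_k(b)=\mathbb E_n[z_k^2(y-x^\top b)^2].$$

With probability at least $1-1/n$, the following statements hold:

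(a) All principal submatrices of size at most $m$ of $\widehat\Sigma-\Sigma$, and of the symmetric part of $\widehat\Psi-\Psi$, have norm at most $C'\sqrt{m\ell/n}$.

(b) For all $k\in[K]$, $\max_iz_{ki}^2\le C'\ell$, $\widehat g_k(\beta)^2\le C'\sigma^2\ell/n$, and $\widehat Q_k(\beta)\le C'\sigma^2$.

Statement (a) follows from Bernstein's inequality and a union bound over at most $(9K)^m$ points of $1/4$-nets. The first two bounds in (b) are the usual sub-Gaussian and Bernstein bounds. For the last, the variables $z_{ki}^2u_i^2\mathbb 1\{z_{ki}^2\le C'\ell\}$ have mean $O(\sigma^2)$ and sub-exponential norm $O(\ell\sigma^2)$. Their average exceeds its mean by $\sigma^2$ with probability at most $\exp(-cn/\ell^2)\le e^{-3\ell}$.

Work on this event and let $\widetilde{\mathbb E}$ be any feasible pseudo-expectation. Put $\mathcal R=\widetilde{\mathbb E}[|\Delta|_2^2]$. By (a), Lemma A.5, and the choice of $m$,

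$$\widetilde{\mathbb E}[\Delta^\top\widehat\Psi\Delta]\ge\frac{\mathcal R}{2\Lambda},\qquad\widetilde{\mathbb E}[\Delta^\top\widehat\Sigma\Delta]\le C'\mathcal R.\tag{A.13}$$

Modulo the equalities, $\Delta^\top\widehat\Psi\Delta=\sum_k\Delta_k\overline w_k(\widehat g_k(\beta)-\widehat g_k(b))$. Completing squares and multiplying the $k$th constraint (2.3) by $\overline w_k^2$ gives

$$\frac{\mathcal R}{2\Lambda}\le\frac{\mathcal R}{4\Lambda}+2\Lambda\sum_k\widetilde{\mathbb E}\Big[\overline w_k\big(\widehat g_k(\beta)^2+r^2\widehat Q_k(b)\big)\Big].$$

By (b), the polynomial $2C'\sigma^2+2C'\ell\,\Delta^\top\widehat\Sigma\Delta-\widehat Q_k(b)$ is nonnegative. It is quadratic, hence a sum of squares. Using this, then $\widetilde{\mathbb E}[\Theta p^2]\ge0$, and finally (A.13), we obtain

$$\mathcal R\le C''\,\frac{s\ell}{n}\,\big(\sigma^2+\ell\,\mathcal R\big).$$

Since $n\ge Cs\ell^3$, the last term can be absorbed on the left. We conclude that

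$$|\widetilde{\mathbb E}[b]-\beta|_2^2\le\mathcal R\le2C''\sigma^2s\ell/n.\qquad∎$$
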